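# On the Admissible Step Sizes of the Doubly Stochastic Primal–Dual Hybrid Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large the step sizes of the doubly stochastic primal–dual hybrid gradient method (DSPDHG) of Xiao and Liu can be, under uniform sampling and with one step size per side. We introduce an explicit index $\Xi$ and prove almost sure convergence and an ergodic $\mathcal O(1/K)$ rate, for convex problems with a saddle point, whenever $\Xi\le 1/100$. This admits steps larger than the known ones by an unbounded factor. The bound on $\Xi$ approaches $1$ when one side is sampled sufficiently rarely. Conversely, when one of several blocks is sampled on each side, no dimension-free second-moment bound holds if $\Xi>2$, or if $\Xi>1$ for an explicit family of norm ratios. We also find the best constant in the condition of Xiao and Liu as the primal sampling probability tends to zero with the dual probability $q$ fixed. It equals $(2/(1+\sqrt{9+4q}))^{1/2}$, and above it the iterates can diverge almost surely. In particular, their constant $1/2$ cannot be replaced by any number above $0.65898\ldots$

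## 1 Introduction

The primal–dual hybrid gradient method (PDHG) [2] and its stochastic version SPDHG [3] solve composite convex problems using only proximal mappings and matrix–vector products. Xiao and Liu [1] recently proposed DSPDHG for the problem

$$\min_x\ \sum_{i=1}^n f_i\Big(\sum_{j=1}^m A_{ij}x_j\Big)+\sum_{j=1}^m g_j(x_j). \tag{1}$$

Each iteration updates $s=pm$ random primal blocks and $r=qn$ random dual blocks, with step sizes $\tau$ and $\sigma$. Their convergence results require

$$\gamma:=\Lambda_{r,s}\sqrt{\tau\sigma/(pq)}<\tfrac12, \tag{2}$$

where $\Lambda_{r,s}$ is the largest norm of an $r\times s$ block submatrix of $A$. They report that the constant $1$ works in practice [1, Remark 3.5], and their experiments use $\gamma=0.99$. How far can (2) be relaxed?

We show that its form can be improved without bound, while its constant cannot be improved much. Let $\Lambda_r$ be the largest norm of $r$ block rows of $A$, and $\Lambda^s$ that of $s$ block columns. Define

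$$\rho_x=\frac{\tau\sigma(\Lambda^s)^2}{p},\quad \rho_y=\frac{\tau\sigma\Lambda_r^2}{q},\quad c_x=(1-p)\big(1-\tfrac p2\big)\rho_x,\quad c_y=\big(1+\tfrac q2\big)\rho_y,$$

$$\Xi=\frac{q\,c_x+p\,c_y}{p+q}+2c_xc_y. \tag{3}$$

Our contributions are the following.

**Larger steps for general convex problems.** If $\Xi\le1/100$, DSPDHG converges almost surely from every point of the domain and has an ergodic $\mathcal O(1/K)$ rate. Its restarted version converges linearly under the growth assumption of [1]. The same conclusions hold if

$$\Xi+20\min\Big\{\frac pq(1+\rho_y),\ \frac qp(1+\rho_x)\Big\}<1. \tag{4}$$

Condition (2) forces both $\rho_x$ and $\rho_y$ below $1/4$, whereas ours allow one of them to be arbitrarily large. For the support vector machine formulation of [1] with normalized data and $n\ge m^{3/2}$, single-coordinate sampling gains a factor of order $\sqrt m$ in $\tau\sigma$.

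**A matching lower bound.** For $r=s=1$ and $m,n\ge2$, no second-moment bound independent of the block dimensions holds when $\Xi>2$. For an explicit family of ratios $\rho_y/\rho_x$, none holds when $\Xi>1$. In this sense the largest admissible $\tau\sigma$, given the row and column norms, is within absolute constants of

$$\min\Big\{\frac{\sqrt{pq}}{\Lambda_r\Lambda^s},\ \frac{q(p+q)}{p\Lambda_r^2},\ \frac{p(p+q)}{q(\Lambda^s)^2}\Big\}.$$

**The exact constant for rare primal updates.** For fixed $q$ and $p\to0$, the best constant in (2) is

$$\gamma^\star(q)=\Big(\frac{2}{1+\sqrt{9+4q}}\Big)^{1/2}.$$

Below it, DSPDHG converges on all convex problems with a saddle point once $p$ is small. Above it, DSPDHG diverges almost surely on some bilinear problems with arbitrarily small $p$. Since $\gamma^\star(1)=0.65898\ldots$, the choice $\gamma=0.99$ is not safe in general.

**Related work.** The constant $\Lambda_{r,s}$ also sets the step sizes of the earlier doubly stochastic method of Yu, Lin and Yang [6]. SPDHG is analyzed under expected separable overapproximation (ESO) conditions [3, 4, 5], which for single-block sampling read $\rho_y<1$. An ESO analysis of DSPDHG is suggested in [1, Remark 3.4]. It gives condition (A) below, which still keeps both $\rho_x$ and $\rho_y$ bounded. For deterministic PDHG, the sharp condition is $\tau\sigma\|A\|^2<4/3$ [7, 8], which is exactly $\Xi<1$ at $p=q=1$.

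Our Lyapunov function adds function values to the usual energy, as in [8] and in the multiplier method of [10, 11]. Evaluating a proximal value function at an exponential average of the iterates is familiar from [12]. The almost sure divergence proof uses a perturbed test function [13].

Section 2 fixes notation, and Section 3 presents the iteration and the step-size conditions. Sections 4 and 5 prove sublinear and linear convergence. Section 6 contains the lower bounds.

## 2 Preliminaries

### 2.1 The saddle-point problem

All blocks are finite-dimensional Euclidean spaces, and $A\ne0$. With $g=\sum_jg_j$ and $f^*=\sum_if_i^*$, problem (1) has the Lagrangian

$$\Phi(x,y)=g(x)+\langle Ax,y\rangle-f^*(y).$$

**Assumption 2.1.** All $f_i$ and $g_j$ are proper, closed and convex. The set $\mathcal Z^\star$ of saddle points is nonempty. The starting point $z^0=(x^0,y^0)$ lies in $\operatorname{dom}g\times\operatorname{dom}f^*$.

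### 2.2 Block samplings

The sets $S\subseteq[m]$ and $T\subseteq[n]$ are uniform of sizes $s$ and $r$, and all draws are independent. We use the same letters for the corresponding coordinate projections. Thus $\Lambda_{r,s}=\max\|TAS\|$, $\Lambda_r=\max\|TA\|$ and $\Lambda^s=\max\|AS\|$. We have

$$\max\{p\rho_x,q\rho_y\}\le\tau\sigma\|A\|^2\le\min\{\rho_x,\rho_y\},\qquad \max\{\rho_x,\rho_y\}\le\gamma^2. \tag{5}$$

The first inequality is immediate. For the others, $\mathbb E[BSB^\top]=pBB^\top$ gives $p\|B\|^2\le\max_S\|BS\|^2$. Apply this to $B=A$ and $B=TA$, and argue symmetrically for $T$.

### 2.3 Metric and gap functionals

Following [1], set $\|z\|_V^2=\|x\|^2/(\tau p)+\|y\|^2/(\sigma q)$ and $H(\bar z,z)=\Phi(\bar x,y)-\Phi(x,\bar y)$. The restricted and smoothed gaps are

$$G_B(\bar z)=\sup_{z\in B}H(\bar z,z),\qquad G_\mu(\bar z,\dot z)=\sup_z\Big\{H(\bar z,z)-\frac\mu2\|z-\dot z\|_V^2\Big\}.$$

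For $z^\star\in\mathcal Z^\star$, we measure the initial error by

$$R^2=\|z^0-z^\star\|_V^2+\frac{H(z^0,z^\star)}{\min\{p,q\}}.$$

In Sections 4 and 5, $C$ denotes an absolute constant that may change from line to line.

## 3 The DSPDHG Iteration

Starting with $\bar y^0=y^0$, DSPDHG performs

$$\begin{aligned}
x_j^{k+1}&=\operatorname{prox}_{\tau g_j}\big(x_j^k-\tau(A^\top\bar y^k)_j\big)\quad(j\in S^{k+1}),&\bar x^{k+1}&=x^k+p^{-1}(x^{k+1}-x^k),\\
y_i^{k+1}&=\operatorname{prox}_{\sigma f_i^*}\big(y_i^k+\sigma(A\bar x^{k+1})_i\big)\quad(i\in T^{k+1}),&\bar y^{k+1}&=y^{k+1}+q^{-1}(y^{k+1}-y^k),
\end{aligned}$$

and leaves the other blocks unchanged. Each iterate lies in the domain and takes finitely many values, so no integrability issues arise.

**Normalization.** Fix $z^\star\in\mathcal Z^\star$. Use the variables $(x-x^\star)/\sqrt\tau$ and $(y-y^\star)/\sqrt\sigma$, and replace $A$ by $\sqrt{\tau\sigma}A$. Replace $g$ by $\Phi(\cdot,y^\star)-\Phi(z^\star)$ and $f^*$ by $\Phi(z^\star)-\Phi(x^\star,\cdot)$. This preserves the iteration, separability, $H$, $V$-distances, $\rho_x$ and $\rho_y$. In the proofs we therefore assume

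$$\tau=\sigma=1,\qquad z^\star=0,\qquad g\ge g(0)=0,\qquad f^*\ge f^*(0)=0.$$

Put $w=q^{-1}A^\top(y^k-y^{k-1})$, with $w=0$ initially. One iteration maps $(x,y,w)$ to $(x^+,y^+,w^+)$ by

$$\begin{aligned}
a&=\operatorname{prox}_g(x-A^\top y-\theta w)-x,& x^+&=x+Sa,& u&=p^{-1}ASa,\\
b&=\operatorname{prox}_{f^*}(y+Ax^++\vartheta u)-y,& y^+&=y+Tb,& w^+&=q^{-1}A^\top Tb,
\end{aligned} \tag{6}$$

where

$$\theta=1-\chi q,\qquad\vartheta=1-p+\chi p,$$

and $\chi=0$.

We also allow $\chi=1$, in order to treat both sides at once. Exchange $g$ with $f^*$ and $p$ with $q$, and replace $A$ by $-A^\top$. Then the *mirrored state* $(y^k,\ x^{k+1},\ -p^{-1}A(x^{k+1}-x^k))$ of DSPDHG obeys (6) with $\chi=1$, and $\rho_x,\rho_y$ are exchanged.

### 3.1 A one-step identity

Let $\mathbb E_k$ denote expectation given the history before the step. For a function $F$ of the state, write $\Delta F=\mathbb E_kF^+-F$. Set

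$$\mathsf a=\|a\|^2,\quad\mathsf b=\mathbb E_k\|b\|^2,\quad\mathsf u=\mathbb E_k\|u\|^2,\quad\mathsf w=\|w\|^2,\quad\mathsf w^+=\mathbb E_k\|w^+\|^2,$$

$$\mathsf c=\mathbb E_k\langle u,b\rangle,\qquad\mathsf s=\mathbb E_k\langle Ax^+,b\rangle.$$

Since $\mathbb E_k\|Sa\|^2=p\mathsf a$ and $\mathbb E_k\|Tb\|^2=q\mathsf b$,

$$\mathsf u\le\rho_x\mathsf a,\qquad\mathsf w^+\le\rho_y\mathsf b. \tag{7}$$

The proximal steps produce the subgradients

$$\xi=-a-A^\top y-\theta w\in\partial g(x+a),\qquad\eta=Ax^++\vartheta u-b\in\partial f^*(y+b).$$

By monotonicity, $\mathsf h:=\langle\xi,x+a\rangle+\mathbb E_k\langle\eta,y+b\rangle\ge0$.

**Lemma 3.1.** The energy $\mathcal E=\|z\|_V^2-2\chi\langle Ax,y\rangle-2\theta\langle x,w\rangle$ satisfies

$$\Delta\mathcal E=-2\mathsf h-\mathsf a-\mathsf b-2\theta\langle a,w\rangle+2\vartheta\mathsf c. \tag{8}$$

*Proof.* The block updates give

$$\Delta\|z\|_V^2=2\langle x+a,a\rangle+2\mathbb E_k\langle y+b,b\rangle-\mathsf a-\mathsf b.$$

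Express the second factor of each inner product through $\xi$ or $\eta$, and use $\mathbb E_ku=Aa$. The right side becomes

$$-2\mathsf h-\mathsf a-\mathsf b+2\big[\chi p\langle Aa,y\rangle+\mathsf s-\theta\langle x+a,w\rangle+\vartheta\mathsf c\big].$$

Now use $\Delta\langle Ax,y\rangle=p\langle Aa,y\rangle+q\mathsf s$, $\Delta\langle x,w\rangle=\mathsf s-\langle x,w\rangle$ and $\chi q+\theta=1$. ∎

### 3.2 Step-size conditions

**Assumption 3.2.** For some $\delta\in(0,1)$, one of the following holds:

- (A) $\ (1-p)\sqrt{\rho_x}+\sqrt{\rho_y}\le1-\delta$;
- (B) $\ \rho_x(1+2c_y)+16\frac pq(1+\rho_y)\le1-\delta$;
- (C) $\ \rho_y(1+2c_x)+16\frac qp(1+\rho_x)\le1-\delta$.

By (5), condition (2) implies (A). The new cases are (B) and (C).

**Lemma 3.3.** If $\Xi\le1/100$, Assumption 3.2 holds with $\delta=1/25$. It holds with some $\delta>0$ under (4), and also if $\gamma^2<\gamma^\star(q)^2-24p/q$.

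*Proof.* From (3),

$$\rho_x(1+2c_y)\le(1+4p/q)\,\Xi\quad\text{if }p/q\le\tfrac1{20},\qquad \rho_y(1+2c_x)\le(1+q/p)\,\Xi.$$

Hence (4) implies (B) or (C).

Now let $\Xi\le1/100$.

- If $p\le q/32$, then $16(p/q)\rho_y\le17\Xi$. The left side of (B) is at most $\frac12+19\Xi$.
- If $q\le p/32$, then $16(q/p)\rho_x\le44\Xi$. Here we use $\rho_x\le\frac83c_x$ for $p\le\frac12$, and $\rho_x\le2\rho_y$ otherwise. The left side of (C) is at most $\frac12+46\Xi$.
- In the remaining case, Cauchy–Schwarz bounds the left side of (A) by $\sqrt{c_x}+\sqrt{c_y}\le(p+q)\sqrt{\Xi/(pq)}<0.6$.

Finally, $\rho=\gamma^\star(q)^2<\frac12$ solves $\rho+(2+q)\rho^2=1$. So the last hypothesis gives $\gamma^2+(2+q)\gamma^4<1-24p/q$, and (B) follows from (5). ∎

**Remark 3.4.** In the support vector machine formulation of [1], each row of $A$ is a feature vector followed by a $1$, multiplied by a label $\pm1$. Suppose the feature vectors have norm at most $1$, there are $m\ge2$ columns, and $r=s=1$. Then $\Lambda_{1,1}=1$, $\rho_x=\tau\sigma mn$ and $\rho_y\le2\tau\sigma n$. Both (2) and (A) require $\tau\sigma=\mathcal O(1/(mn))$. If $n\ge m^{3/2}$, the choice $\tau\sigma=1/(500n\sqrt m)$ gives

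$$\Xi\le3\tau\sigma n+\tau\sigma m^2+6(\tau\sigma)^2mn^2<1/100.$$

## 4 General Convex Convergence

When $p\ll q$, the dual variable nearly equilibrates while the primal variable hardly moves. We will show that $\mathsf b$ is then essentially at most $\mathsf u$ on average. The dual sampling noise is therefore about $\rho_x\rho_y\mathsf a$, which can be small even when $\rho_y$ is large.

### 4.1 Correction functionals

Write $\nu=p/q$ and $J=\operatorname{prox}_g$, and define

$$e(x,v)=\min_{x'}\big\{g(x')+\langle v,x'\rangle+\tfrac12\|x'-x\|^2\big\}.$$

This function is concave in $v$ with gradient $J(x-v)$. It is convex in $x$ with the $1$-Lipschitz gradient $x-J(x-v)$. Since $g\ge g(0)=0$,

$$\langle x,v\rangle-\tfrac12\|v\|^2\le e(x,v)\le\tfrac12\|x\|^2. \tag{9}$$

Add to the state a vector $h$, initially zero, with $h^+=(1-p)h+Tb$. Thus $y-h$ is an exponential average of past dual iterates. Define

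$$\begin{aligned}
L_1&=q^{-1}e(x,A^\top y-qw)+\langle x,w\rangle,\qquad L_2=q^{-1}f^*(y),\\
L_3&=q^{-1}\big[\nu\|h\|^2-\langle Ax,h\rangle-e(x,A^\top(y-h))\big].
\end{aligned}$$

**Lemma 4.1.** If $p\le\frac12$, then

$$\begin{aligned}
\Delta L_1&\le\mathsf s+\langle a,w\rangle+\big(\theta+\tfrac q2+\tfrac\nu2\big)\mathsf w,\\
\Delta L_2&\le\mathsf s+\vartheta\mathsf c-\mathsf b,\\
\Delta L_3&\le-\mathsf s-\vartheta\mathsf c+\tfrac12(\mathsf u+\mathsf b)+\tfrac32\nu(\mathsf a+\mathsf b+\mathsf w).
\end{aligned}$$

*Proof.* Let $v=A^\top y$, so that $A^\top y^+-qw^+=v$. Since $J$ is nonexpansive and $J(x-v-\theta w)=x+a$,

$$e(x,v)-e(x,v-qw)=\int_0^q\langle J(x-v+tw),w\rangle\,dt\le q\langle x+a,w\rangle+q\big(\theta+\tfrac q2\big)\mathsf w.$$

With $\alpha=J(x-v)-x$, smoothness in $x$ gives

$$\mathbb E_ke(x^+,v)-e(x,v)\le p\big(\tfrac12\mathsf a-\langle\alpha,a\rangle\big)\le\tfrac p2\|\alpha-a\|^2\le\tfrac p2\mathsf w.$$

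These bounds and $\Delta\langle x,w\rangle=\mathsf s-\langle x,w\rangle$ prove the first claim.

By separability, $\Delta L_2=\mathbb E_kf^*(y+b)-f^*(y)\le\mathbb E_k\langle\eta,b\rangle$. This is the second claim.

For the third, let $\tilde v=A^\top(y-h)$. Its next value $\tilde v^+=\tilde v+pA^\top h$ does not depend on the new samples. Define $d$ by $J(x-\tilde v^+)=x+a+d$. Concavity and convexity of $e$ at $(x,\tilde v^+)$ give

$$e(x,\tilde v)-\mathbb E_ke(x^+,\tilde v^+)\le p\langle a+d,a\rangle-p\langle x+a+d,A^\top h\rangle.$$

Direct expansion gives

$$\begin{aligned}
-\Delta\langle Ax,h\rangle&=p\langle Ax,h\rangle-p(1-p)\langle Aa,h\rangle-q\mathsf s,\\
\Delta(\nu\|h\|^2)&=p\big[-(2-p)\nu\|h\|^2+2(1-p)\mathbb E_k\langle h,b\rangle+\mathsf b\big].
\end{aligned}$$

Add these three relations and divide by $q$:

$$\begin{aligned}
\Delta L_3\le{}&-\mathsf s+\nu\big[\mathsf a+\mathsf b+\langle d,a-A^\top h\rangle\big]\\
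&+\mathbb E_k\big[\langle\nu h,\,2(1-p)b-(2-p)u\rangle-(2-p)\|\nu h\|^2\big].
\end{aligned} \tag{10}$$

Firm nonexpansiveness of $J$ gives $\|d\|^2\le\langle d,(1-p)A^\top h+\theta w\rangle$. Therefore

$$\langle d,a-A^\top h\rangle\le\frac{\langle d,(1-p)a+\theta w\rangle-\|d\|^2}{1-p}\le\frac{\|(1-p)a+\theta w\|^2}{4(1-p)}\le\tfrac12\mathsf a+\mathsf w.$$

Maximizing over $\nu h$ bounds the second line of (10) by

$$\frac{2-p}4\mathsf u-(1-p)\mathsf c+\frac{(1-p)^2}{2-p}\mathsf b\le\tfrac12(\mathsf u+\mathsf b)-\vartheta\mathsf c+\tfrac p2\mathsf b.$$

Here we used $\chi p\mathsf c\le\frac p4\mathsf u+p\mathsf b$ and $(1-p)^2/(2-p)\le(1-p)/2$. Since $p\le\nu$, the claim follows. ∎

### 4.2 The Lyapunov estimate

**Lemma 4.2.** Under Assumptions 2.1 and 3.2, for every $z^\star\in\mathcal Z^\star$,

$$\sup_k\mathbb E\|z^k-z^\star\|_V^2+\sum_{k\ge0}\mathbb E(\mathsf a+\mathsf b+\mathsf u+\mathsf w)\le CR^2/\delta, \tag{11}$$

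where the summand is evaluated at step $k$.

*Proof.* **Case (A).** Take $\chi=0$ and $\mathcal L=\mathcal E+\rho_y^{-1/2}\|w\|^2$. We have

$$2|\langle a,w\rangle|\le\rho_y^{1/2}\mathsf a+\rho_y^{-1/2}\mathsf w,\qquad 2|\mathsf c|\le\rho_x^{1/2}(\mathsf a+\mathsf b).$$

So (7) and (8) give $\Delta\mathcal L\le-\delta(\mathsf a+\mathsf b)$. Also $\mathcal L\ge\|z\|_V^2-\rho_y^{1/2}\|x\|^2\ge\delta\|z\|_V^2$, and initially $\mathcal L=\|z^0\|_V^2$. Conditions (A) and (5) imply $\rho_y\le1$ and $\rho_x\le4$. Summation and (7) yield (11).

**Cases (B) and (C).** Use (6) with $\chi=0$ in case (B), and the mirrored recursion in case (C). Put $\bar\theta=\theta+q/2$ and $\kappa=2\theta\bar\theta\le3$. In the notation of (6), both conditions read

$$\rho_x(1+\kappa\rho_y)+16\nu(1+\rho_y)\le1-\delta. \tag{12}$$

In particular $p\le\nu<1/16$ and $\|A\|\le1$. Set

$$M=\frac{1+\kappa\rho_y+\frac\delta4(1+\rho_y)}{1-4\nu(1+\rho_y)},\qquad\omega=\kappa+4\nu M+\frac\delta4,$$

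$$\mathcal L=\mathcal E+2\theta(L_1+L_3)+2(M-1)(L_2+L_3)+\omega\|w\|^2.$$

We first bound $M$. We have $1+\rho_y\le3(1+\kappa\rho_y)$. This is clear if $\kappa\ge\frac13$. Otherwise $q>\frac12$, and (5) gives $\rho_y\le\rho_x/q<2$. Moreover, (12) gives

$$(1+\kappa\rho_y)(\rho_x+4\nu)\le1-\delta-4\nu(1+\rho_y).$$

Together these imply

$$M(\rho_x+4\nu)\le1-\delta/4. \tag{13}$$

*Descent.* Let $\Sigma=\mathsf a+\mathsf b+\mathsf w$. Lemmas 3.1 and 4.1, with $2\vartheta\mathsf c\le\mathsf u+\mathsf b$, give

$$\begin{aligned}
\Delta\big[\mathcal E+2\theta(L_1+L_3)\big]&\le-\mathsf a+\mathsf u+\kappa\mathsf w+4\nu\Sigma,\\
2\Delta(L_2+L_3)&\le\mathsf u-\mathsf b+4\nu\Sigma.
\end{aligned}$$

By (7),

$$\Delta\mathcal L\le\big[M(\rho_x+4\nu)-1\big]\mathsf a+\big[1-M+4\nu M+\omega\rho_y\big]\mathsf b+\big[\kappa+4\nu M-\omega\big]\mathsf w.$$

The last two coefficients equal $-\delta/4$. With (13), we obtain $\Delta\mathcal L\le-\frac\delta4\Sigma$.

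*Coercivity.* Write $v=A^\top y$. By (5) and (9),

$$qL_3\ge-\frac{\rho_x+4\nu}{4\nu}\|x\|^2,\qquad qL_1\ge\langle x,v\rangle-\tfrac12\|v-qw\|^2,\qquad L_2\ge0.$$

The weight of $L_3$ in $\mathcal L$ is at most $2M$, so by (13) it contributes at least $-\|x\|^2/(2\nu)$ to $q\mathcal L$. Since $\omega\ge\kappa$, the terms containing $w$ sum to at least

$$2q\theta\langle v-x,w\rangle+2q\theta^2\|w\|^2\ge-\tfrac q2\|v-x\|^2.$$

Consequently

$$q\mathcal L\ge\Big(\frac1{2\nu}-\frac q2\Big)\|x\|^2+\|y\|^2-\bar\theta\|v\|^2+2(\bar\theta-\chi q)\langle x,v\rangle.$$

By (5) and (12), $\|A\|^2(1+2\theta\bar\theta\|A\|^2)<1$. This forces $\bar\theta\|A\|^2\le\frac23$, since otherwise $\bar\theta>\frac23+\frac89\theta>\theta+\frac12$.

Also $|\bar\theta-\chi q|\le\bar\theta\le\frac32$, so the cross term is at least $-6\|x\|^2-\frac14\bar\theta\|v\|^2$. Using $\nu<1/16$, we conclude that

$$\mathcal L\ge\frac1q\Big[\Big(\frac1{2\nu}-\frac{13}2\Big)\|x\|^2+\frac16\|y\|^2\Big]\ge\frac1{11}\|z\|_V^2.$$

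*Initial value.* When $h=0$, (9) gives $\mathcal E+2\theta L_1\le3\|z\|_V^2$ and $qL_3\le\|v\|^2+\frac12\|x\|^2$. With (13),

$$\mathcal L\le5\|z\|_V^2+5\|w\|^2+f^*(y)/p.$$

In case (B) this is at most $CR^2$.

In case (C), return to the original notation. The mirrored recursion starts after the first primal update, and the bound reads

$$5\|(x^1,y^0)\|_V^2+5\|u\|^2+g(x^1)/q.$$

Comparing the first proximal objective at $x^0+a$ and at $x^0$ gives

$$g(x^0+a)+\tfrac14\|a\|^2\le g(x^0)+\|y^0\|^2\le qR^2.$$

Since $q\rho_x\le1$ by (C), the expected initial value is again at most $CR^2$. So are the terms $\mathsf a$ and $\mathsf u$ of that first update.

Summing the descent inequality, and using $\mathsf u\le\mathsf a$ from (7) and (12), proves (11). ∎

### 4.3 Convergence and the ergodic rate

Let $Z^K=K^{-1}\sum_{k=1}^Kz^k$ and $\beta=1+\sqrt{\tau\sigma}\|A\|\max\{\sqrt{p/q},\sqrt{q/p}\}$.

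**Theorem 4.3.** Under Assumptions 2.1 and 3.2, $z^k$ converges almost surely to a saddle point. For every $z^\star\in\mathcal Z^\star$, every nonempty bounded set $B$ and every $K\ge1$,

$$\mathbb E\,G_B(Z^K)\le\frac{C}{\delta K}\Big(R^2+\beta R\sup_{z\in B}\|z-z^\star\|_V\Big).$$

*Proof.* Take $\chi=0$. The function

$$\mathcal E+\|w\|^2=(p^{-1}-1)\|x\|^2+\|x-w\|^2+q^{-1}\|y\|^2$$

is nonnegative, and (8) gives

$$\Delta(\mathcal E+\|w\|^2)\le-2\mathsf h+\mathsf u+\mathsf w^+. \tag{14}$$

A nonnegative adapted sequence converges almost surely if its conditional expected increments are bounded by a summable nonnegative adapted sequence [14]. This applies by (11), which also gives $a,b,u,w\to0$ almost surely. Hence $\|z^k-z^\star\|_V$ converges almost surely.

We conclude as in [15]. Almost surely this convergence holds for a countable dense set of saddle points, and hence for all of them. By (6) and continuity of the proximal mappings, every cluster point is a saddle point. Therefore $z^k$ converges.

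For the rate, attach the index $k$ to the quantities of the step from $z^{k-1}$ to $z^k$. Put $\hat z^k=(x^{k-1}+a^k,y^{k-1}+b^k)$ and $F(z)=g(x)+f^*(y)$. Convexity and the subgradient inequalities for $\xi^k,\eta^k$ give, for all $z$,

$$K\,H(Z^K,z)\le\Gamma_K+\langle x,\zeta_x\rangle+\langle y,\zeta_y\rangle,$$

where

$$\begin{aligned}
\Gamma_K&=\sum_{k=1}^K\big[F(z^k)-F(\hat z^k)+\langle\xi^k,\hat x^k\rangle+\langle\eta^k,\hat y^k\rangle\big],\\
\zeta_x&=-\sum_{k=1}^K(\xi^k+A^\top y^k)=\sum_{k=1}^Ka^k+A^\top\big[q^{-1}(y^{K-1}-y^0)-(y^K-y^0)\big],\\
\zeta_y&=\sum_{k=1}^K(Ax^k-\eta^k)=\sum_{k=1}^Kb^k-(p^{-1}-1)A(x^K-x^0).
\end{aligned}$$

Separability gives $\mathbb E[g(x^k)-g(\hat x^k)]=(p^{-1}-1)\mathbb E[g(x^{k-1})-g(x^k)]$, and likewise for $f^*$. So the $F$ terms contribute at most $R^2$ to $\mathbb E\Gamma_K$. The other terms contribute $\sum\mathbb E\mathsf h$, which is at most $CR^2/\delta$ by (11) and (14).

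Next, $\sum_ka^k-p^{-1}(x^K-x^0)$ is a martingale with second moment at most $p^{-1}\sum\mathbb E\mathsf a$, and similarly on the dual side. Setting $N_K^2=p\|\zeta_x\|^2+q\|\zeta_y\|^2$ and using (11), we obtain

$$K\,H(Z^K,z)\le\Gamma_K+N_K\|z-z^\star\|_V,\qquad\mathbb E\Gamma_K\le\frac{CR^2}\delta,\qquad\mathbb EN_K^2\le\frac{C\beta^2R^2}\delta. \tag{15}$$

Take the supremum over $B$ and then the expectation. ∎

## 5 Linear Convergence of the Restarted Method

The restarted method of [1] runs $K$ iterations from $\mathbf Z^t$ and takes their average as $\mathbf Z^{t+1}$. We use the same regularity condition, which originates in [9].

**Assumption 5.1.** There are $\mu,\zeta>0$ and a set $\mathcal R$ containing all $\mathbf Z^t$ such that $G_\mu(z,z^\star)\ge\zeta\operatorname{dist}_V(z,\mathcal Z^\star)^2$ for all $z\in\mathcal R$ and $z^\star\in\mathcal Z^\star$.

Let $\Pi$ be the $V$-projection onto $\mathcal Z^\star$, and put

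$$\mathcal D(z)=\|z-\Pi z\|_V^2+\frac{H(z,\Pi z)}{\min\{p,q\}}.$$

**Theorem 5.2.** Suppose Assumptions 2.1, 3.2 and 5.1 hold. There is an absolute constant $C$ such that $\mathbb E\mathcal D(\mathbf Z^t)\le5^{-t}\mathcal D(\mathbf Z^0)$ whenever

$$K\ge\frac C\delta\Big(\frac1\zeta+\frac\beta{\sqrt{\mu\zeta}}+\frac\beta{\min\{p,q\}}\Big).$$

*Proof.* Condition on the start $z^0$ of an epoch and take $z^\star=\Pi z^0$, so that $R^2=\mathcal D(z^0)$. By (15) and nonexpansiveness of $\Pi$,

$$G_\mu(Z^K,z^\star)\le\frac{\Gamma_K}K+\frac{N_K^2}{2\mu K^2},\qquad H(Z^K,\Pi Z^K)\le\frac{\Gamma_K+N_K\|Z^K-z^\star\|_V}K.$$

Assumption 5.1, (11), (15) and Cauchy–Schwarz now give

$$\mathbb E\mathcal D(Z^K)\le\frac C\delta\Big(\frac1{\zeta K}+\frac{\beta^2}{\mu\zeta K^2}+\frac\beta{K\min\{p,q\}}\Big)\mathcal D(z^0).$$

For the stated $K$, the factor is at most $1/5$. ∎

## 6 Lower Bounds

Throughout this section $g=f^*=0$, $\tau=\sigma=1$ and $\chi=0$. Then $a=-A^\top y-w$, $b=Ax+u$ and $\mathsf h=0$.

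### 6.1 An identity for bilinear problems

Define

$$Q_1=\tfrac1{2q}\|A^\top y-qw\|^2-\big(1+\tfrac q2\big)\|w\|^2,\qquad Q_2=\tfrac1{2p}\|Ax\|^2,$$

$$\Psi_t=\mathcal E+t\langle Ax,y\rangle-(2+tp)Q_1-(2-tq)(1-p)Q_2.$$

**Lemma 6.1.** For every real $t$,

$$\Delta\Psi_t=-(1+tp)\mathsf a-(1-tq)\mathsf b+(2+tp)\big(1+\tfrac q2\big)\mathsf w^++(2-tq)(1-p)\big(1-\tfrac p2\big)\mathsf u.$$

*Proof.* The formulas for $a$ and $b$, together with $A^\top y^+-qw^+=A^\top y$, give

$$\Delta\langle Ax,y\rangle=-p(\mathsf a+\langle a,w\rangle)+q(\mathsf b-(1-p)\mathsf c),$$

$$\Delta Q_1=-\langle a,w\rangle-\big(1+\tfrac q2\big)\mathsf w^+,\qquad\Delta Q_2=\mathsf c-\big(1-\tfrac p2\big)\mathsf u.$$

Combine these with (8). The terms $\langle a,w\rangle$ and $\mathsf c$ cancel. ∎

### 6.2 Necessity of a bound on $\Xi$

For $r=s=1$, (5) restricts the ratio $\rho_y/\rho_x$ to $[1/m,n]$. The next result covers this whole range.

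**Theorem 6.2.** Let $r=s=1$ and $m,n\ge2$. Let $\bar\rho_x,\bar\rho_y>0$ satisfy $1/m\le\bar\rho_y/\bar\rho_x\le n$, and let $\bar\Xi$ be the corresponding value of (3). Suppose that one of the following holds:

1. $\bar\Xi>1$ and $\bar\rho_y/\bar\rho_x=nj_0/(mi_0)$ for some integers $2\le i_0\le n$ and $2\le j_0\le m$;
2. $\bar\Xi>2$.

Then for every $D>0$ there are an invertible block matrix $A$ with $\rho_x\le\bar\rho_x$ and $\rho_y\le\bar\rho_y$, a point $z^0$ and an index $k$ such that

$$\mathbb E\|z^k-z^\star\|_V^2>D\|z^0-z^\star\|_V^2=DR^2.$$

Here $z^\star=0$ is the unique saddle point, and the block dimensions depend on $D$.

*Proof.* Case 2 reduces to case 1. If $\bar\rho_y\ge\bar\rho_x$, take $j_0=m$ and $i_0=\max\{2,\lceil n\bar\rho_x/\bar\rho_y\rceil\}$, and lower $\bar\rho_y$ to $n\bar\rho_x/i_0$. This divides $\bar\rho_y$, and hence $\bar\Xi$, by at most $2$. If $\bar\rho_y<\bar\rho_x$, lower $\bar\rho_x$ in the same way.

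In case 1, decrease both bounds by a common factor, keeping $\bar\Xi>1$. This leaves room for small perturbations. We first build an unstable example in Hilbert space, where Lemma 6.1 holds unchanged.

Define $U_y:\mathbb R^n\to(\mathbb R^{i_0})^n$ by

$$(U_yv)_i=i_0^{-1/2}(v_{i+1},\dots,v_{i+i_0}),$$

with indices modulo $n$. This is an isometry whose blocks satisfy $(U_y)_i(U_y)_i^\top=I/i_0$. Define $U_x$ likewise from $m$ and $j_0$. Tensor both maps with the identity on $\ell^2$, and identify both domains isometrically with $\ell^2$. Set

$$A_0=c\,U_yU_x^\top,\qquad c^2=\bar\rho_xj_0/m=\bar\rho_yi_0/n.$$

Each block row of $A_0$ has Gram operator $c^2I/i_0$, and each block column has Gram operator $c^2I/j_0$. Both inequalities in (7) are therefore equalities for all $a$ and $b$. Lemma 6.1 becomes

$$\Delta\Psi_t=\big[2c_x-1-t(p+qc_x)\big]\mathsf a+\big[2c_y-1+t(q+pc_y)\big]\mathsf b.$$

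Both coefficients are positive if

$$\frac{1-2c_y}{q+pc_y}<t<\frac{2c_x-1}{p+qc_x}.$$

Cross-multiplication shows that this interval is nonempty exactly when $\bar\Xi>1$. Fix such a $t$.

Since $i_0,j_0\ge2$, both $\ker A_0$ and $\ker A_0^\top$ are infinite-dimensional. Let $N$ map the first isometrically onto the second and vanish on $(\ker A_0)^\perp$. Then $A=A_0+\varepsilon N$ has a bounded inverse. The perturbation changes $\mathsf u$ by $O(\varepsilon)\mathsf a$ and $\mathsf w^+$ by $O(\varepsilon)\mathsf b$. So for small $\varepsilon>0$ there is $\lambda>0$ with

$$\Delta\Psi_t\ge\lambda(\mathsf a+\mathsf b). \tag{16}$$

Start at $y^0=0$ and a unit vector $x^0\in\ker A_0$. Initially $\Psi_t=p^{-1}-O(\varepsilon^2)>0$.

Suppose $\sup_k\mathbb E\|z^k\|^2<\infty$. Then $\mathbb E\Psi_t$ is bounded, so (16) and (7) imply $a,b,u,w\to0$ in mean square. Thus $A^\top y=-a-w$ and $Ax=b-u$ tend to zero in mean square, and so does $z^k$. Hence $\mathbb E\Psi_t\to0$. This is impossible, because $\mathbb E\Psi_t$ starts positive and never decreases. Therefore $\mathbb E\|z^k\|_V^2>D\|z^0\|_V^2$ for some $k$.

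It remains to pass to finite dimensions. There are finitely many sample paths of length $k$. Replace each block space by a nonzero finite-dimensional subspace containing that block of every iterate on these paths, and compress $A$ to these subspaces. Each realized increment lies in the chosen subspaces, so by induction the first $k$ iterates are unchanged. Compression does not increase any block norm.

Finally, enlarge one block to make the matrix square, and perturb it slightly to make it invertible. All strict inequalities persist by continuity. ∎

Multiplying $\tau\sigma$ by a factor larger than $1$ multiplies $\Xi$ by at least that factor. So for $r=s=1$ and $m,n\ge2$, Lemmas 3.3 and 4.2 and Theorem 6.2 determine the largest $\tau\sigma$ with a dimension-free second-moment bound within a factor $200$. For the ratios in case 1, condition (4) makes the threshold $\Xi=1$ asymptotically exact as the second term in (4) tends to zero.

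### 6.3 Almost sure divergence above $\gamma^\star(q)$

By Lemma 3.3 and Theorem 4.3, DSPDHG converges if $\gamma^2<\gamma^\star(q)^2-24p/q$. We now prove the converse as $p\to0$.

**Theorem 6.3.** Let $q\in(0,1]$ be rational and let $\bar\gamma>\gamma^\star(q)$. For every sufficiently large $m$ with $qm\in\mathbb N$, take $n=m$, scalar blocks, $s=1$ and $r=qm$. There are an invertible matrix $A$ with $\gamma<\bar\gamma$ and a starting point for which $\|z^k\|\to\infty$ exponentially, almost surely. Moreover, $\sup_K\mathbb E\,G_B(Z^K)=\infty$ for every ball $B$ of positive radius centered at the saddle point.

*Proof.* Choose $c\in(\gamma^\star(q),\bar\gamma)$ with $\rho:=c^2<\frac23$, and define $\lambda\in(0,\frac14)$ by

$$4\lambda=\rho+(2+q)\rho^2-1.$$

Let $\phi_0=m^{-1/2}\mathbf 1,\phi_1,\dots,\phi_{m-1}$ be the orthonormal discrete cosine basis. Its entries have absolute value at most $\sqrt{2/m}$. Choose rationally independent $\omega_1,\dots,\omega_{m-1}\in[1,2]$, and set

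$$P=\phi_0\phi_0^\top,\qquad N=\sum_{l\ge1}\omega_l\phi_l\phi_l^\top,\qquad A=cP+\varepsilon N.$$

We first fix $m$ large and then take $\varepsilon>0$ small. Constants in $O(\cdot)$ may depend on $m,q,c$, but not on $\varepsilon$ or $k$. In particular $\gamma=c+O(\varepsilon)<\bar\gamma$. Start from any $z^0\ne0$ with $x^0,y^0\perp\phi_0$.

*Step 1: positive drift.* Since $PA=cP$, we have $\mathsf u\ge\mathbb E_k\|Pu\|^2=\rho\mathsf a$. Put $\mathsf b_0=\mathbb E_k\|Pb\|^2$. Jensen's inequality gives $\mathsf w^+\ge\rho\mathsf b_0$. Expanding $Pb=PAx+Pu$ gives

$$\mathsf b_0\ge p^{-1}\Delta\|PAx\|^2+(1-p)\rho\mathsf a.$$

Let $\Psi=\Psi_{1/q}-((2+q)\rho-\lambda)\,p^{-1}\|PAx\|^2$. By Lemma 6.1, for large $m$,

$$\Delta\Psi\ge\big[(1-p)^2(1+4\lambda-\lambda\rho)-1-p/q\big]\mathsf a+\lambda\mathsf b_0\ge2\lambda\mathsf a+\lambda\mathsf b_0. \tag{17}$$

*Step 2: the components along $\phi_0$ stay small.* Put $d=\bar y-y$, so that $w=Ad$, and let $\mathbf f=(\phi_0^\top x,\phi_0^\top y,\phi_0^\top d)$. Every sample satisfies $\phi_0^\top S\phi_0=p$ and $\phi_0^\top T\phi_0=q$. Up to an error $O(\varepsilon)(\|z\|+\|d\|)$, the vector $\mathbf f=(f_1,f_2,f_3)$ therefore obeys the deterministic recursion

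$$f_1^+=f_1-pc(f_2+f_3),\qquad f_3^+=cf_1-\rho(f_2+f_3),\qquad f_2^+=f_2+qf_3^+.$$

Its characteristic polynomial is

$$t(t-1)^2+\rho(t-1+p)\big((1+q)t-1\big).$$

At $p=0$ this is $(t-1)$ times a monic quadratic. That quadratic takes the values $2-(2+q)\rho>0$, $-\rho<0$ and $q\rho>0$ at $-1$, $0$ and $1$, so its roots lie in $(-1,1)$. For small $p>0$, the simple root $1$ moves to $1-p+O(p^2)$. Thus for large $m$ the recursion contracts some norm $|\cdot|$ by a factor $\varrho<1$.

For a constant $C_0$ independent of $\varepsilon\le1$, we then have

$$\begin{aligned}
|\mathbf f^+|&\le\varrho|\mathbf f|+C_0\varepsilon(\|z\|+\|d\|),\\
\|a\|+\|b\|+\|d^+\|+\|z^+-z\|&\le C_0\big(|\mathbf f|+\varepsilon(\|z\|+\|d\|)\big).
\end{aligned}$$

For small $\varepsilon$, these bounds preserve the conditions $|\mathbf f|\le4C_0\varepsilon\|z\|/(1-\varrho)$ and $\|d\|\le\|z\|$, which hold initially. Hence, on every sample path,

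$$a,\ b,\ d,\ w,\ Px,\ Py,\ Ax,\ Ay,\ z^+-z\quad\text{are all }O(\varepsilon)\|z\|. \tag{18}$$

*Step 3: the fluctuations of $\Psi$.* By homogeneity, normalize the current state so that $\|z\|_V=1$. Then $\|x\|^2\le1/m$ and $\|y\|^2\le q$. By (18) and $\langle x,w\rangle=\langle Ax,d\rangle$,

$$\Psi=\|z\|_V^2+q^{-1}\langle Ax,y\rangle+O(\varepsilon^2)=1+O(\varepsilon).$$

The term $\langle Ax,y\rangle$ changes by $O(\varepsilon^2)$ in one step. Also

$$\langle x,a\rangle+\langle y,b\rangle=-\langle Ax,d\rangle+\langle Ay,p^{-1}Sa\rangle=O(\varepsilon^2).$$

Therefore

$$\Psi^+-\Psi=2\langle x,(p^{-1}S-I)a\rangle+2\langle y,(q^{-1}T-I)b\rangle+O(\varepsilon^2).$$

The two leading terms are orthogonal martingale differences. Uniform sampling satisfies $\operatorname{Var}(\sum_{i\in T}t_i)\le q\sum_it_i^2$, and likewise for $S$. Using $a=Pa-\varepsilon Ny+O(\varepsilon^2)$ and $b=Pb+\varepsilon Nx+O(\varepsilon^2)$, we get

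$$\begin{aligned}
\mathbb E_k(\Psi^+-\Psi)^2&\le4m\sum_jx_j^2a_j^2+\frac4q\mathbb E_k\sum_iy_i^2b_i^2+O(\varepsilon^3)\\
&\le\frac8m(\mathsf a+\mathsf b_0)+\varepsilon^2\Big(8m\sum_jx_j^2(Ny)_j^2+\frac{32}m\Big)+O(\varepsilon^3).
\end{aligned}$$

Take $m\ge8/\lambda$ and expand $1/\Psi^+$ to second order. By (17) and $\mathsf a\ge\varepsilon^2\|Ny\|^2-O(\varepsilon^3)$,

$$\mathbb E_k\frac1{\Psi^+}\le\frac1\Psi\big(1-\varepsilon^2F(z_\perp)+O(\varepsilon^3)\big). \tag{19}$$

Here $z_\perp=(x-Px,y-Py)$, and $F$ is the function, homogeneous of degree zero, given on the unit $V$-sphere by

$$F(z)=\lambda\|Ny\|^2-8m\sum_jx_j^2(Ny)_j^2-\frac{32}m.$$

*Step 4: averaging.* The conditional mean of $z_\perp^+-z_\perp$ is $\varepsilon(-pNy,qNx)+O(\varepsilon^2)$. Let $\varphi_t$ be the flow of $\dot x=-pNy$, $\dot y=qNx$ on $\phi_0^\perp\times\phi_0^\perp$. Its orbits on the unit $V$-sphere have the form

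$$x=\sqrt p\sum_lr_l\cos\psi_l\,\phi_l,\qquad y=\sqrt q\sum_lr_l\sin\psi_l\,\phi_l,$$

with $\sum_lr_l^2=1$ and $\dot\psi_l=\sqrt{pq}\,\omega_l$.

The function $F$ is a trigonometric polynomial in the phases, with bounded coefficients. By rational independence, its time averages converge, uniformly in the initial point, to its mean over independent uniform phases.

Under that distribution, $\|Ny\|^2$ has mean at least $q/2$. The second moments of $x_j$ and $(Ny)_j$ are at most $m^{-2}$ and $4/m$. Each is a sum of independent cosines, so its fourth moment is at most three times its squared second moment. By Cauchy–Schwarz, the mean of $F$ is at least $\lambda q/2-128/m$, which exceeds $\lambda q/4$ for large $m$.

Choose $t_0$ so that $\bar F(z):=t_0^{-1}\int_0^{t_0}F(\varphi_tz)\,dt\ge\lambda q/8$ for all $z\ne0$, and define

$$G(z)=\int_0^{t_0}(1-t/t_0)F(\varphi_tz)\,dt.$$

This function is smooth away from zero and homogeneous of degree zero. Its derivative along the flow is $\bar F-F$. Evaluated at $z_\perp$, it therefore satisfies

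$$G^+-G=O(\varepsilon),\qquad\Delta G=\varepsilon(\bar F-F)+O(\varepsilon^2).$$

Set $W=(1-\varepsilon G)/\Psi$, which is comparable to $\|z\|^{-2}$. With (19), for small $\varepsilon$,

$$\mathbb E_kW^+\le W\big(1-\varepsilon^2\bar F+O(\varepsilon^3)\big)\le\Big(1-\frac{\lambda q}{16}\varepsilon^2\Big)W.$$

Thus $\mathbb E\|z^k\|^{-2}$ decays geometrically. Markov's inequality and the Borel–Cantelli lemma give almost sure exponential divergence.

By Jensen's inequality, $\mathbb E\|z^K\|$ also grows exponentially. Since $z^K=KZ^K-(K-1)Z^{K-1}$, the sequence $\mathbb E\|Z^K\|$ is unbounded. Because $A$ is invertible, $G_B$ is bounded below by a positive multiple of the norm. This proves the last claim. ∎

## 7 Conclusion

The index $\Xi$ gives a step-size condition for DSPDHG that is valid for general convex problems and can exceed the condition of [1] by an unbounded factor. For single-block sampling, it is necessary up to an absolute constant for a dimension-free second-moment bound. As $p\to0$ with $q$ fixed, the constant in (2) has the exact convergence threshold $\gamma^\star(q)$.

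We do not determine the exact constant when $p$ and $q$ are comparable. Our results place the best constant in (2) that is valid for all $p$ and $q$ between $1/2$ and $\gamma^\star(1)=0.65898\ldots$
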